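# Limits to Numerical Integration in Density Estimation with Logistic Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a logistic Gaussian process model contains an integral, which is often computed by quadrature while the process is evaluated exactly at the observations. We study the posterior defined in this way. With a random variance it can be improper. For the univariate semiparametric scheme described by Tokdar (2007), with its stated priors and grid and any positive weights, this happens for every sample of size $n\ge120$.

We then fix the variance, use a squared exponential process on $[0,1]^d$ with inverse length scale $\beta$, give $\beta^d$ prior tails of type $\exp(-x^p)$, and assume a smooth, positive true density. For $p\ge1$, the threshold number of points for approximating the posterior in total variation is $n^{2/(p+1)}$. Above this order, composite Gauss rules of high degree succeed. Below it, every rule whose output lies within the range of the sampled values fails, even if it is adaptive and uses the data. The usual gamma prior on $\beta^d$ therefore needs a grid that grows linearly with $n$. For $p<1$ and a uniform true density, composite Gauss rules have the same threshold exponent, which now exceeds one. After a truncation of $\beta$, any positive power of $n$ suffices.

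**Keywords and Phrases:** Bayesian nonparametrics, Improper posterior, Lower bounds, Quadrature.

## 1 Introduction

A logistic Gaussian process prior models a density as the normalized exponential of a Gaussian process (Leonard 1978; Lenk 1988). Its exact posterior has strong guarantees. With a squared exponential covariance and a gamma prior on $\beta^d$, it adapts to the smoothness of the true density up to logarithmic factors (van der Vaart and van Zanten 2009).

Computation requires approximation, and Tokdar (2007) makes two. The first imputes the process from its values at finitely many nodes, and his Theorem 3.1 shows that the resulting error vanishes as the nodes are refined. The second appears in a remark in his Section 4. The process is evaluated at the observations, but the normalizing integral is computed on a grid of 101 points, a finer grid being reported to help little. The theorem does not cover this step, after which the likelihood is no longer that of a probability model.

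Quadrature of this kind is also standard for point processes (Berman and Turner 1992). The closest result we know is that of Simpson et al. (2016), who prove for log-Gaussian Cox processes that the approximate posterior converges as the rule is refined, with the data held fixed. This does not say how the rule must grow with the sample. Paulin, Jung and Benczúr (2026) check their rule at sampled states and note that they have not measured its effect on the posterior. Other authors keep a true likelihood by binning the data (Riihimäki and Vehtari 2014), interpolating the numerator as well (Tokdar, Jiang and Cunningham 2022), or using a finite rank process with an exact likelihood (Kim et al. 2026).

Our aim is to find out how few quadrature points one can use. It is folklore that a rough function can fool a coarse rule. In a posterior computation the rule is raised to the power $-n$, so the functions that fool it are rewarded. With $N$ points, the reward is of order $n^2/N$ on the logarithmic scale. It is collected when $\beta^d$ is of order $N$, which has a prior cost of order $N^p$. We prove that the balance of these two quantities gives the threshold, under the assumptions stated in the abstract. The threshold is thus set by the tail of the prior, in a region that the exact posterior does not visit.

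Section 2 defines the computed posterior. Section 3 treats propriety and the example from Tokdar (2007). Section 4 gives lower bounds, one of which also covers imputation from sufficiently fine nodes. Section 5 gives the matching upper bounds, and Section 6 discusses their scope. Proofs are collected in the Appendix.

## 2 Posteriors Computed by Quadrature

Let $\mathcal I=[0,1]^d$. Given $\tau,\beta>0$, let $W$ be a zero mean Gaussian process with covariance $\tau^2\sigma_\beta$, where $\sigma_\beta(s,t)=\exp(-\beta^2\|s-t\|^2)$. Let $H$ be the prior on these hyperparameters and $\Pi$ the resulting joint prior. Put
$$S(w)=\int_{\mathcal I}e^{w},\qquad f_w=\frac{e^w}{S(w)}.$$
For a sample $\mathbf y=(y_1,\dots,y_n)$ and an approximation $\hat S$ of $S$, define
$$L(w)=\frac{e^{\sum_i w(y_i)}}{S(w)^n},\qquad \hat L(w)=\frac{e^{\sum_i w(y_i)}}{\hat S(w)^n},\qquad M=\int L\,d\Pi,\qquad \hat M=\int\hat L\,d\Pi.$$
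The exact posterior is $d\Pi_n=L\,d\Pi/M$. The *computed posterior* is $d\hat\Pi_n=\hat L\,d\Pi/\hat M$, and it is improper if $\hat M=\infty$. It is the target of a Metropolis–Hastings sampler that uses $\hat L$. We write $\hat E$ for expectation under it, and $d_{TV}$ for the total variation distance, with values in $[0,1]$.

A *linear rule* is a probability measure $q=\sum_{j=1}^Na_j\delta_{x_j}$ with all $a_j>0$, and it gives $\hat S(w)=q(e^w)$.

A *general rule* chooses $x_1,\dots,x_N\in\mathcal I$ in turn. Each point is a measurable function of the data, the hyperparameters and the values of $w$ already seen. The output $\hat S(w)$ is any measurable function of the same information such that
$$\min_je^{w(x_j)}\le\hat S(w)\le\max_je^{w(x_j)}.$$
Observations used as quadrature points count towards $N$.

For a finite set of nodes $T$, the imputed process is $Z(t)=E(W(t)\mid W|_T,\tau,\beta)$. The fineness of the nodes is $\delta(T)=\sup_{t\in\mathcal I}\min_{s\in T}\|t-s\|$. All the definitions above apply to $Z$ as well, but our statements concern $W$ unless $Z$ is mentioned.

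## 3 Propriety

Let $P_n$ be the empirical distribution of the sample. For a linear rule and a zero mean Gaussian process $V$, set
$$D^2=\min_\nu\operatorname{Var}\{P_n(V)-\nu(V)\},\tag{1}$$
where $\nu$ ranges over the probability measures on $\{x_1,\dots,x_N\}$.

**Theorem 3.1** *Let $V$ be any zero mean Gaussian process with variances at most 1. There is $c_{n,N}>0$ such that, for all $\tau\ge1$,*
$$c_{n,N}\,\tau^{-N}\le e^{-\tau^2n^2D^2/2}\,E\hat L(\tau V)\le(\min_ja_j)^{-n}.$$
*In particular, if $\tau^2$ has a gamma prior with scale $\lambda$, the computed posterior is proper when $n^2D^2<2/\lambda$ and improper when $n^2D^2>2/\lambda$.*

**Remark** Suppose the log prior density of $\tau$ is $o(\tau^2)$ at infinity. This covers an inverse gamma prior on $\tau^2$, and half-Cauchy and exponential priors on $\tau$. Then propriety is equivalent to $D=0$. For a strictly positive definite covariance, a single observation off the grid makes the computed posterior improper. The condition $D=0$ is related to the convex hull condition for Monte Carlo likelihoods in exponential families (Geyer and Thompson 1992).

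**Remark** Tokdar (2007) takes $\lambda=4$ and an independent $\beta$ with unbounded support. As $\beta\to\infty$, the correlation matrix of $W$ at any distinct points tends to the identity. If an observation is off the grid, then $\liminf_{\beta\to\infty} n^2D^2\ge1>2/\lambda$. Without imputation, these priors therefore give an improper target for every such sample and every linear rule.

### 3.1 An Example

Imputation does not remove the problem. Consider Algorithm III of Tokdar (2007) in the setting of his Example 1. The density is $f_Z(G_\theta(y))g_\theta(y)$, where $g_\theta$ and $G_\theta$ are the $N(\mu,\xi^2)$ density and distribution function. The priors are as follows.

- The parameter $\theta=(\mu,\xi^2)$ has a normal-inverse gamma prior.
- Every nonempty node set $T\subset\{0,0.1,\dots,1\}$ has positive probability.
- The variance $\tau^2$ is gamma with shape 5 and scale 4.
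- Independently, $\beta$ has a positive density above a numerical cutoff, which is about 1.15 for the full node set.

The integral is computed on $G=\{0,0.01,\dots,1\}$.

**Proposition 3.2** *For any positive weights on $G$ and every sample of size $n\ge120$, this computed posterior is improper.*

To see this, take $T=\{0.4,0.5\}$, $\beta=15$ and
$$h(t)=\sigma_\beta(0.5,t)-0.56\,\sigma_\beta(0.4,t).$$
To five decimals,
$$h(0.50)=0.94098,\qquad h(0.505)=0.94752,\qquad h(0.51)=0.94095.$$
With $x=15(t-0.5)$ we have $h=e^{-x^2}(1-0.56e^{-2.25-3x})$, which is log-concave where it is positive. Hence $h(0.505)-\max_Gh>0.0065$.

At $\tau=1$, $h(t)$ is the covariance of $Z(t)$ with $W(0.5)-0.56W(0.4)$. This variable has variance $1.3136-1.12e^{-2.25}<1.1^2$. If all the transformed observations $G_\theta(y_i)$ equal $0.505$, the Cauchy–Schwarz inequality gives $D>0.0065/1.1$. Thus $n^2D^2>1/2$ for $n\ge120$.

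By continuity, this persists when $\beta$ is near 15 and all $G_\theta(y_i)$ are near $0.505$. The latter holds on a nonempty open set of $\theta$: take $\xi$ large and $-\mu/\xi$ near the $0.505$ quantile of $N(0,1)$. The factor $\prod_ig_\theta(y_i)$ is positive and free of $\tau$. By Theorem 3.1, the integral over $\tau$ diverges on a set of $(T,\beta,\theta)$ of positive prior probability, which proves the proposition.

**Remark** That example has $n=200$. The proposition concerns the scheme as it is described, and we have not examined the code. A sampler with an improper target can produce reasonable looking output (Hobert and Casella 1996).

## 4 Lower Bounds on the Number of Points

From now on $\tau$ is fixed, so that $H$ is a prior on $\beta$. The observations are independent with density $f_0$, where $\log f_0\in C^\infty(\mathcal I)$. The rule and its size $N$ may change with $n$.

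**Theorem 4.1** *There are $c,C_0>0$, depending only on $d,\tau,f_0$, with the following property. Suppose that*
$$N\le cn,\qquad H(C_0N\le\beta^d\le2C_0N)\ge e^{-cn^2/N}.\tag{2}$$
*Then, with probability tending to one, every general rule with $N$ points and $\hat M<\infty$ satisfies*
$$\hat E\Big[\inf_{\mathcal I}f_W\Big]\le\hat E\left[\frac{\hat S(W)}{S(W)}\right]\le e^{-cn/N}.\tag{3}$$
*The same holds for the imputed process $Z$ if $T$ is nonrandom, $\delta(T)\le cN^{-1/d}$, and the quadrature points do not depend on the integrand.*

Under the posterior that it defines, the rule thus underestimates the integral by a factor exponential in $n/N$. For a linear rule, the middle term of (3) is $q(\hat f)$, where $\hat f=\hat Ef_W$ is the Bayes estimate. When $N=o(n)$, the weighted average of this estimate over the quadrature points tends to zero, although its integral is one.

**Remark** If $H$ has full support and $N$ is fixed, (2) holds for all large $n$. Refining the imputation nodes while keeping the grid fixed therefore leads to (3).

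We now specify the tail of the prior. For some $p>0$, assume that $\beta^d$ has a density $\pi$ with
$$c_1e^{-c_2x^p}\le\pi(x)\le c_3e^{-c_4x^p},\qquad x\ge1,\tag{4}$$
for positive constants $c_1,\dots,c_4$. Put
$$N_*=n^{2/(p+1)}.$$
A gamma prior on $\beta^d$ has $p=1$ and $N_*=n$. A gamma prior on $\beta$ has $p=1/d$, which gives $N_*=n^{4/3}$ in two dimensions.

**Corollary 4.2** *Assume (4) and $N=o(\min(n,N_*))$. For every sequence of general rules, the computed posterior is proper and $d_{TV}(\hat\Pi_n,\Pi_n)\to1$ in probability.*

For $p<1$, the rule can be exploited even when it has many more points than there are observations.

**Theorem 4.3** *Assume (4) and $N=o(N_*)$. There is $c>0$ such that, for every sequence of linear rules chosen without reference to the data, $\hat M\ge e^{cn^2/N}$ with probability tending to one.*

**Remark** The quantity $M$ is the Bayes factor against the uniform density. If $f_0\equiv1$, it has expectation one. Its computed value nevertheless diverges.

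## 5 The Threshold for Composite Rules

Divide $\mathcal I$ into $J^d$ equal cubes, called panels. On each panel use the tensor product of the $r$-point Gauss–Legendre rule. This is a linear rule with $N=(rJ)^d$.

**Theorem 5.1** *Assume (4) and let $0<\varepsilon<1$. Fix $r$ sufficiently large, depending on $d,p,\varepsilon$, and let $N\to\infty$. The following limits hold in probability.*

*(a) If $p\ge1$ and $N/N_*\to\infty$, or if $p<1$ and $N\ge n^\varepsilon N_*$, then $d_{TV}(\hat\Pi_n,\Pi_n)\to0$.*

*(b) Let $N/N_*\to0$. If $N=o(n)$ or $f_0\equiv1$, then $d_{TV}(\hat\Pi_n,\Pi_n)\to1$. If $N=o(n)$, then also*
$$\hat\Pi_n(\|f_W-f_0\|_1\le\varepsilon_n)\to0\quad\text{for every sequence }\varepsilon_n\to0.$$

*(c) If $N\ge n^\varepsilon$, then $d_{TV}\big(\hat\Pi_n(\,\cdot\mid\beta^d\le n^{\varepsilon/2}),\Pi_n\big)\to0$.*

For $p\ge1$, the condition $N=o(n)$ in (b) is automatic. Part (a) and Corollary 4.2 then identify $N_*$ as the threshold over all general rules, with no logarithmic gap.

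**Remark** Part (c) shows that the rule can be accurate on the bulk of the exact posterior long before the computed posterior is accurate. Checking the rule at plausible densities therefore does not validate the computed posterior.

## 6 Discussion

Tokdar (2007) bounds $\beta$ from below to keep the imputation numerically stable. Quadrature calls for control in the other direction, over both $\tau$ and $\beta$. With $\tau$ fixed, truncating $\beta$ reduces the requirement under the gamma prior from order $n$ to $n^\varepsilon$. Another remedy is to use the same interpolant of $e^W$ in the numerator and the denominator, as Tokdar, Jiang and Cunningham (2022) do. This gives a true likelihood, to which our lower bounds do not apply.

Our results concern the target distribution and the exactly normalized density $f_W$. They do not say how long a sampler takes to reach the rough functions, or how a plot renormalized on the grid will look. They do not cover negative weights or rules redrawn at every iteration. For $p<1$, a factor $n^\varepsilon$ remains between the bounds, and we have not determined whether rules that use the data can do better than $N_*$.

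## Appendix: Proofs

The constants $c,C$ may change from line to line and do not depend on $n,N,\beta$. Let $F_0$ be the true distribution, and put
$$F=\sup f_0,\qquad L_0=\prod_if_0(y_i),\qquad \hat M(\beta)=E(\hat L(W)\mid\beta).$$
We repeatedly use the fact that $\prod_i\lambda(y_i)/L_0$ has expectation at most one if $\lambda\ge0$ and $\int\lambda\le1$.

Let $\|\cdot\|_\beta$ be the norm of the reproducing kernel Hilbert space of $\tau^2\sigma_\beta$ on $\mathbb R^d$. For a signed measure $\mu$, put
$$v_\beta(\mu)=\operatorname{Var}(\mu(W)\mid\beta)=\sup_{\|g\|_\beta\le1}\mu(g)^2.$$
The spectral density is proportional to $\beta^{-d}e^{-\|\xi\|^2/(4\beta^2)}$. Writing $\nabla^l$ for the derivatives of order $l$, we obtain
$$\|\nabla^lg\|_\infty\le C\beta^l\|g\|_\beta,\qquad\|\nabla^lg\|_2\le C\beta^{l-d/2}\|g\|_\beta,\qquad v_\beta\le2^dv_b\quad(b/2\le\beta\le b).\tag{5}$$

Put $X=\sum_iW(y_i)$ and $\psi=\tau^2\sum_i\sigma_\beta(y_i,\cdot)\ge0$. Tilting the Gaussian law by $e^X$ shifts $W$ by $\psi$. For a linear rule this gives
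$$\hat M(\beta)=\exp\Big\{\frac{n\tau^2}2+\tau^2\sum_{i<i'}\sigma_\beta(y_i,y_{i'})\Big\}\,E\big[q(e^{W+\psi})^{-n}\big].\tag{6}$$

For $r>d/2$, the Sobolev space $H^r(\mathcal I)$ has a bounded reproducing kernel. A second moment calculation therefore gives
$$\sup_{\|g\|_{H^r}\le1}|(P_n-F_0)(g)|=O_P(n^{-1/2}).\tag{7}$$

**Proof of Theorem 3.1** Let $\nu$ attain (1) and put $Y=n(P_n-\nu)(V)$. Since $q(e^w)\ge(\min_ja_j)e^{\nu(w)}$, we have $\hat L(\tau V)\le(\min_ja_j)^{-n}e^{\tau Y}$. This gives the upper bound.

Put $U_j=V(x_j)-\nu(V)$. Optimality of $\nu$ gives $\operatorname{Cov}(Y,U_j)\le0$, so tilting by $e^{\tau Y}$ shifts each $U_j$ by a nonpositive constant. Hence
$$E\hat L(\tau V)\ge Ee^{\tau Y-n\tau\max_jU_j}\ge e^{\tau^2n^2D^2/2}\,Ee^{-n\tau\max_jU_j}.$$
We can represent $(V(x_j))_j$ as a linear image of a standard normal $\zeta\in\mathbb R^N$ with $|V(x_j)|\le\|\zeta\|$. The last expectation is then at least $e^{-2}\Pr(\|\zeta\|\le1/(n\tau))\ge c_{n,N}\tau^{-N}$. ∎

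**Proof of Theorem 4.1** Let $C_0\ge1$ be a constant to be chosen. Put $k=\lceil(C_0N)^{1/d}\rceil$ and divide $\mathcal I$ into $m=k^d$ equal cubes $B$, with counts $n_B$. If the constant $c$ in (2) is small, then $m\le n$. The values of $\beta$ in (2) lie in $[k/2,2k]$, and we consider only these.

The sum $\sum_Bn_B^2$ has mean at most $(1+F)n^2/m$ and variance at most $2Fn^2/m+4F^2n^3/m^2$. With probability tending to one it is at most $(2+F)n^2/m$, and we work on this event. Discard the observations in cubes with $n_B>2(2+F)n/m$. At least $n/2$ observations are retained.

Royen's (2014) correlation inequality says that symmetric convex sets are positively correlated under a centered Gaussian law. Applied to the $m$ cubes, it gives
$$\Pr(\|W\|_\infty\le1\mid\beta)\ge e^{-Cm}\ge e^{-Cn}.\tag{8}$$

*The process $W$.* We first show that no $N$ values of $W$ predict $X$ well. The argument uses that $\sigma_\beta$ is the square of a kernel, an idea taken from Vybíral (2020) and Hinrichs et al. (2022).

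Let $\phi$ be a feature map of the positive definite kernel $\sigma_\beta^{1/2}$. For any points $x_j$ and real numbers $b_j$,
$$\operatorname{Var}\Big(X-\sum_{j=1}^Nb_jW(x_j)\Big)=\tau^2\Big\|\sum_i\phi(y_i)^{\otimes2}-\sum_{j=1}^Nb_j\phi(x_j)^{\otimes2}\Big\|_{HS}^2.$$
The second operator has rank at most $N$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(\sigma_\beta^{1/2}(y_i,y_{i'}))$ of the retained observations. The eigenvalues of the first operator dominate these. By the Eckart–Young theorem, the variance is at least $\tau^2\sum_{l>N}\lambda_l^2$.

Row sums give $\lambda_1\le Cn/m$. Pairs in a common cube give $\sum_l\lambda_l^2\ge e^{-4d}n^2/(4m)$. These constants do not depend on $C_0$. For large $C_0$, the variance is therefore at least
$$v:=\tau^2\left(\frac{e^{-4d}n^2}{4m}-\frac{C^2Nn^2}{m^2}\right)\ge\frac{c'n^2}{N}.$$

Now condition on the values seen by the rule. Each point is determined by the earlier values. Successive conditioning therefore shows that $X$ is conditionally normal, with some mean $\mu$ and a variance $s^2\ge v$.

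Let $\mathcal E$ be the event that all the values seen are at most 1. Then
$$e^{-n/2}\Pr(\|W\|_\infty\le1)\le E[1_{\mathcal E}e^{X/2}]=E\big[1_{\mathcal E}(e^{\mu+s^2/2})^{1/2}e^{-s^2/8}\big]\le e^{-v/8}\big(E[1_{\mathcal E}e^X]\big)^{1/2}.$$
On $\mathcal E$ we have $\hat L\ge e^{X-n}$. Together with (8), this gives a constant $c_*>0$ with
$$\log\hat M(\beta)\ge c_*n^2/N-Cn.\tag{9}$$

*The process $Z$.* We may assume $\delta(T)\le1/\beta$. For a constant $\ell>1$, also discard the observations within $\ell/\beta$ of a quadrature point. This removes at most $C\ell^dNn/m$ retained observations. At least $n/4$ remain if $C_0$ is large in terms of $\ell$.

For each remaining $y_i$, choose $t_i\in T$ within distance $1/\beta$, and put
$$h=\frac mn\sum_i\sigma_\beta(t_i,\cdot).$$
This function belongs to the Hilbert space of $Z$, where its squared norm is $\|h\|_\beta^2\le Cm$. Pairs in a common cube give $P_n(h)\ge c'$, with $c'$ independent of $\ell$ and $C_0$. Gaussian decay and the bound on the counts give $\max_jh(x_j)\le c'/2$ for large $\ell$.

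On the event $\|Z-uh\|_\infty\le1$, with $u>0$, it follows that $\log\hat L\ge c'un/2-2n$. By Anderson's inequality, (8) holds for $Z$ as well. By the Cameron–Martin formula, the event then has probability at least $e^{-Cu^2m-Cn}$. Taking $u$ to be a small multiple of $n/m$ gives (9) again.

*Conclusion.* By (2) and (9), $\log\hat M\ge c_*n^2/(2N)-Cn$. By Markov's inequality, $M\le(2F)^n$ with probability tending to one. Jensen's inequality now gives
$$\hat E[\hat S/S]\le\big(\hat E[(\hat S/S)^n]\big)^{1/n}=(M/\hat M)^{1/n}\le e^{C-c_*n/(2N)}.$$
For small $c$ this is at most $e^{-cn/N}$. Finally, $\inf f_w\le\hat S(w)/S(w)$ by the definition of a general rule. ∎

The remaining proofs need some facts about the exact posterior. For $\omega>0$ and an integer $r>d/2$, let
$$\mathcal K=\Big\{w:\max_{1\le l\le r}\|\nabla^lw\|_\infty\le n^\omega\Big\}.$$

**Lemma A.1** *Assume (4).*

*(i) For each $\kappa>0$ and all large $n$, $M\ge L_0e^{-n^\kappa}$ for every sample.*

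*(ii) For some $\kappa_0>0$ and all large $n$, $\Pi(\mathcal K^c)\le e^{-n^{\kappa_0}}$. Moreover, $\Pi_n(\mathcal K)\to1$ in probability.*

*(iii) For each $\eta>0$, $\Pi_n(\|\log(f_W/f_0)\|_\infty>\eta)\to0$ in probability.*

**Proof** Lemmas 4.3 and 4.6 of van der Vaart and van Zanten (2009), with the Cameron–Martin formula, give the following. If $w_0\in C^\alpha(\mathcal I)$, $u$ is small and $C\beta^{-\alpha}\le u$, then
$$\Pr(\|W-w_0\|_\infty\le2u\mid\beta)\ge\exp\{-C\beta^d\log^{d+1}(\beta/u)\}.$$
Take $w_0=\log f_0$, $u=1/n$ and $\beta$ of order $n^{1/\alpha}$. On this ball $L\ge e^{-4}L_0$. Since $\alpha$ is arbitrary, (4) gives (i).

For $\beta\le n^{\omega/(2r)}$, rescaling and the Gaussian tail bound for suprema give $\Pr(\mathcal K^c\mid\beta)\le C(1+\beta)^de^{-cn^\omega}$. Larger $\beta$ are handled by (4). The expectation of $\int_{\mathcal K^c}(L/L_0)\,d\Pi$ is at most $\Pi(\mathcal K^c)$, so (ii) follows from (i) and Markov's inequality.

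For (iii), choose $(d+2)\omega<1/2$. By (7), uniformly on $\mathcal K$,
$$\log(L/L_0)\le-n\,\mathrm{KL}(f_0,f_w)+O_P(n^{1/2+\omega}).$$
Suppose $w\in\mathcal K$ and $|\log(f_w/f_0)|>\eta$ at some point. Then it exceeds $\eta/2$ on a set of volume at least $c_\eta n^{-d\omega}$. Bounding the divergence below by the squared Hellinger distance gives $\mathrm{KL}(f_0,f_w)\ge c'_\eta n^{-d\omega}$. Now (i) and (ii) give (iii). ∎

**Proof of Corollary 4.2** We have $\hat L\le e^{2n\|W\|_\infty}$. Covering $\mathcal I$ by cubes of side $1/\beta$ gives $\hat M(\beta)\le C_n(1+\beta)^d$, so $\hat M<\infty$. Condition (2) follows from (4), because $N^p=o(n^2/N)$. By (3), $\inf f_W\to0$ under $\hat\Pi_n$. By Lemma A.1(iii), it stays bounded away from zero under $\Pi_n$. ∎

**Proof of Theorem 4.3** Choose a maximal $1/\beta$-separated subset $\{z_l\}$ of the quadrature points, and put $g=\sum_l\sigma_\beta(z_l,\cdot)$. Then $g(x_j)\ge e^{-1}$ for every $j$, and $\|g\|_\beta^2\le CN$.

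In (6), shift $W$ by $-ug$ with $u>0$. The Cameron–Martin formula and Jensen's inequality give
$$\begin{aligned}\log\hat M(\beta)&\ge n\tau^2/2+nu/e-Cu^2N-nE\log q(e^{W+\psi})\\&\ge nu/e-Cu^2N-n\log q(e^\psi).\end{aligned}$$
With $u$ a small multiple of $n/N$, the first two terms sum to at least $cn^2/N$.

The variable $\log q(e^\psi)$ is nonnegative. Since $q$ does not depend on the data, its expectation is at most
$$n\sup_x\log\Big\{1+F\int(e^{\tau^2\sigma_\beta(x,t)}-1)\,dt\Big\}\le Cn\beta^{-d}.$$
Choose $A_n\to\infty$ with $(A_nN)^p=o(n^2/N)$. Restrict $H$ to $A_nN\le\beta^d\le2A_nN$ and apply Jensen's inequality once more. This gives
$$\log\hat M\ge cn^2/N-C(A_nN)^p-O_P\{n^2/(A_nN)\},$$
which proves the theorem. ∎

**Proof of Theorem 5.1** We begin with the accuracy of the rule. Suppose that $J^{-l}|\nabla^lw|\le Cx^l$ on a panel $P$ for $1\le l\le r$, where $x\le1$. Taylor expansion of $e^w$ gives
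$$\Big|q(e^w1_P)-\int_Pe^w\Big|\le C'x^r\int_Pe^w.\tag{10}$$
Consequently, if $N\ge n^{2d\omega}$ and $r>1/\omega$, then
$$\sup_{\mathcal K}|\log(\hat L/L)|\to0.\tag{11}$$
Choose $\omega\le1/(4d)$ so small that $N\ge n^{2d\omega}$ in parts (a) and (c), and take $r>1/\omega$. The main task is to show that the computed posterior gives little mass to $\mathcal K^c$.

*Step 1: A bound for every $\beta$.* We claim that, uniformly in $\beta$,
$$\log\hat M(\beta)\le O_P(n)+C\frac{n^2}N\min\Big(1,\frac{\beta^d}N\Big)^p.\tag{12}$$
Let $\ell_j$ be the panelwise Lagrange basis at the quadrature points, and put $\nu_j=\int f_0\ell_j$. Then $\sum_j\nu_j=1$ and $\nu_j=a_j\{f_0(x_j)+O(1/J)\}$. For large $J$ these weights define a probability measure $\nu\le Cq$. Hence $q(e^w)\ge C^{-1}e^{\nu(w)}$, and
$$\log\hat M(\beta)\le Cn+n^2v_\beta(P_n-F_0)+n^2v_\beta(F_0-\nu).$$

The quantity $(F_0-\nu)(g)$ is the integral of $f_0$ times the interpolation error of $g$. By the Bramble–Hilbert lemma it is at most $CJ^{-r}\|\nabla^rg\|_2$ in absolute value. By (5),
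$$v_\beta(F_0-\nu)\le CN^{-1}(\beta^d/N)^{2r/d-1}.$$
Also $v_\beta(F_0)\le C\beta^{-d}$ and $v_\beta(\nu)\le Cv_\beta(q)\le C/\min(N,\beta^d)$. With $2r/d-1\ge p$, these bounds give the second term of (12).

Next expand $n^2v_b(P_n-F_0)$ as a double sum of the centered kernel. The diagonal is at most $4n\tau^2$. The rest is a degenerate $U$-statistic with second moment at most $Cn^2b^{-d}$. The expected absolute values of these statistics, over $b=1,2,4,\dots$, sum to $O(n)$. By (5), $\sup_{\beta\ge1}n^2v_\beta(P_n-F_0)=O_P(n)$. For $\beta<1$, the same bound follows from (5) and (7). This proves (12).

*Step 2: Removing large $\beta$ in part (a).* We find a cutoff $b_n$ such that
$$\int_{\beta^d>b_n}\hat M(\beta)\,dH=o_P(M).\tag{13}$$
For $p=1$ take $b_n=(nN)^{1/2}$, and for $p>1$ take $b_n=(n\log n)^{1/p}$. The second term of (12) is $o(\beta^{dp})$, so the integral is at most $\exp\{O_P(n)-cb_n^p\}$. Since $b_n^p/n\to\infty$ and $M\ge e^{-Cn}$, (13) follows.

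For $p<1$ take $b_n=n^{\varepsilon/2}N_*$, so that $n=o(b_n)$ and $b_n\le N$. For $\beta^d>b_n$ we have $v_\beta(q)\le C/b_n$. Put $U_t=q(e^{\sqrt tW-t\tau^2/2})$ and $U=U_1$. For $s>0$, Gaussian integration by parts, as in Kahane (1985), gives
$$\frac d{dt}Ee^{-sU_t}=\frac{s^2}2E\Big[e^{-sU_t}\sum_{j,j'}a_ja_{j'}\tau^2\sigma_\beta(x_j,x_{j'})e^{\sqrt t\{W(x_j)+W(x_{j'})\}-t\tau^2}\Big].$$
Inside the expectation, the first factor is decreasing in $W$ and the second is increasing. Such functions are nonpositively correlated under a Gaussian law with nonnegative covariances (Pitt 1982). The derivative is therefore at most $\frac12s^2e^{\tau^2}v_\beta(q)Ee^{-sU_t}$, and
$$Ee^{s(1-U)}\le e^{Cs^2/b_n},\qquad\Pr(U<1/2)\le e^{-cb_n}.$$

We have $1/u\le e^{2(1-u)}$ on $[1/2,1]$. Also $U\ge e^{q(W)-\tau^2/2}$, so $EU^{-2n}\le e^{Cn}$. Splitting at $1/2$ and $1$ and using the Cauchy–Schwarz inequality gives
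$$EU^{-n}\le1+e^{Cn^2/b_n}+e^{Cn-cb_n}.$$
The pair sum in (6) decreases in $\beta$ and is $O_P(n^2/b_n)$ at $\beta^d=b_n$. Since $\psi\ge0$, (6) gives $\log\hat M(\beta)\le O_P(1+n^2/b_n)$ uniformly over $\beta^d>b_n$. This bound is $o_P(b_n^p)$.

Finally, $L_0\ge1$ with probability tending to one: either $f_0\equiv1$, or $\int f_0\log f_0>0$. Lemma A.1(i) and (4) now give (13).

*Step 3: Comparison with a true likelihood.* In part (c), set $b_n=n^{\varepsilon/2}$. In both (a) and (c), consider $\beta^d\le b_n$. Let $k$ be the power of 2 with $k/2<\max(\beta,1)\le k$, and put $R=J/k$. Since $b_n=o(N)$, we have $R\to\infty$ uniformly in $k$.

There is $a>0$, depending only on $d,p,\varepsilon$, such that for large $r$ and $n$,
$$n/k^d\le R^a,\qquad\sum_kt_kk^{-dp}\to0,\qquad\text{where }t_k=(n+k^d)R^{-r/4}.\tag{14}$$
Indeed, for $p=1$ in (a) we eventually have $n\le J^d$. We can then take $a=d$, and the terms of the sum are at most $2R^{d-r/4}$. In all other cases $b_n\le n^3$ and $R$ exceeds a fixed positive power of $n$. We also require $r\ge16d(a+2)$.

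Group the panels into $k^d$ boxes $B$ with sides between $1/(2k)$ and $2/k$. Let $n_B$ be the number of observations in $B$ and $O_B$ the oscillation of $w$ on $B$. Put
$$A_B=\max_{1\le l\le r}k^{-l}\sup_B|\nabla^lw|.$$
Then $O_B\le CA_B$, and the Landau–Kolmogorov inequality gives
$$k^{-l}\sup_B|\nabla^lw|\le C\big(O_B+O_B^{1-l/r}A_B^{l/r}\big).\tag{15}$$

Call $B$ *smooth* if $O_B\le R^{1/2}$ and $A_B\le R^{a+2}$, and *rough* otherwise. On a smooth box, (15) allows $x=R^{-1/4}$ in (10). Hence $\int_Be^w\le(1+\delta)q(e^w1_B)$ with $\delta=CR^{-r/4}$. Define
$$\lambda_w=\frac{e^w}{(1+\delta)q(e^w)}\ \text{ on smooth boxes},\qquad\lambda_w=\frac{q(e^w1_B)}{|B|\,q(e^w)}\ \text{ on a rough box }B.$$
This function does not depend on the data, and $\int\lambda_w\le1$. Moreover,
$$\log\hat L(w)\le\sum_i\log\lambda_w(y_i)+n\delta+\sum_{B\text{ rough}}e_B,\qquad e_B=\sum_{y_i\in B}w(y_i)-n_B\log\frac{q(e^w1_B)}{|B|}.$$
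We always have $e_B\le n_BO_B\le Cn_BA_B$. A rough box has $A_B\ge c_0R^{1/2}$ for a constant $c_0>0$.

Divide each box into $\ell^d$ equal parts, where $\ell=\lceil R^{1/(8d)}\rceil$. Call the box *balanced* if $n_B\le R^{a+1}$ and every part contains at least $n_B\ell^{-d}\inf f_0/(2F)$ observations. There are three cases for a rough box.

1. If $n_B\le R^{-1/4}A_B$, then $e_B\le CR^{-1/4}A_B^2$.

2. Suppose $n_B>R^{-1/4}A_B$ and the box is balanced. Then $A_B\le R^{a+2}$, so $O_B>R^{1/2}$. By (15), $k^{-1}|\nabla w|\le CO_BR^{1/(16d)}$ on $B$. Thus $w$ oscillates by $o(O_B)$ on each part, and by at most $CO_BR^{-15/16}$ on each panel. Considering the part that contains the minimum of $w$, and the panel that contains its maximum, we get
$$\frac1{n_B}\sum_{y_i\in B}w(y_i)\le\max_Bw-cO_BR^{-1/8},$$
$$\log\frac{q(e^w1_B)}{|B|}\ge\max_Bw-CO_BR^{-15/16}-d\log(2R).$$
Since $O_B>R^{1/2}$, it follows that $e_B\le0$ for large $R$.

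3. Otherwise the box is unbalanced, $n_B\ge c_0R^{1/4}$, and $e_B\le CR^{1/4}n_B^2$.

Let $\Xi_k$ be the sum of $CR^{1/4}n_B^2$ over all unbalanced boxes with $n_B\ge c_0R^{1/4}$. It does not depend on $w$. Given $n_B$, the binomial lower tail bound shows that some part has too few observations with probability at most $\ell^de^{-cn_B/\ell^d}$. Since $En_B\le CR^a$, the upper tail bound gives $E[n_B^2;\,n_B>R^{a+1}]\le e^{-R}En_B$. Therefore
$$E\,\Xi_k\le Cne^{-cR^{1/8}}\le Ct_k.$$

Put $\Phi(w)^2=\sum_B(A_B-c_0R^{1/2}/2)_+^2$. The three cases together give
$$\hat L(w)\le\prod_i\lambda_w(y_i)\,\exp\{Ct_k+\Xi_k+CR^{-1/4}\Phi(w)^2\}.\tag{16}$$

*Step 4: Proof of (a) and (c).* Sobolev embedding on the rescaled boxes and (5) give $\sum_BA_B(g)^2\le C\|g\|_\beta^2$. For $\beta\le1$ we use the first bound in (5) instead. Thus $\Phi$ is Lipschitz in Cameron–Martin directions, uniformly in $\beta$.

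The variables $A_B(W)$ have uniformly sub-Gaussian tails, so $E\Phi(W)^2\le Ck^de^{-cR}\le Ct_k$. By Gaussian concentration, for any fixed $C'$ and all large $R$,
$$E\big[e^{C'R^{-1/4}\Phi(W)^2}\mid\beta\big]\le2e^{t_k}.$$

Fix a small $\eta>0$. By (14) and Markov's inequality, the event $\mathcal G=\{\Xi_k\le\eta k^{dp}\text{ for all }k\}$ has probability tending to one. Also $Ct_k\le\eta k^{dp}$ for all $k$ when $n$ is large. Divide (16) by $L_0$, average over the data, and apply the Cauchy–Schwarz inequality under $\Pi$. This gives
$$E\left[1_{\mathcal G}\int_{\mathcal K^c\cap\{\beta^d\le b_n\}}\frac{\hat L}{L_0}\,d\Pi\right]\le C\left(\int e^{6\eta k^{dp}}dH\right)^{1/2}\Pi(\mathcal K^c)^{1/2}.$$
For small $\eta$, the integral on the right is bounded, by (4). Lemma A.1(i) and (ii) now imply
$$\int_{\mathcal K^c\cap\{\beta^d\le b_n\}}\hat L\,d\Pi=o_P(M).$$
Together with (11), (13) and $\Pi_n(\mathcal K)\to1$, this proves (a). In (c), the conditioning takes the place of (13), and $\Pi_n(\beta^d>b_n)\to0$ by (4) and Lemma A.1(i).

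*Step 5: Proof of (b).* For $N=o(n)$, the total variation claim is Corollary 4.2. For $f_0\equiv1$, passing to subsequences lets us assume $N\ge n^{1/2}$. Then (11), Theorem 4.3 and $M=O_P(1)$ give $\hat\Pi_n(\mathcal K)\le2M/\hat M\to0$, whereas $\Pi_n(\mathcal K)\to1$.

It remains to prove the $L_1$ claim. Let $N=o(n)$. By (12) and Theorem 4.3, there is $c'>0$ such that $\hat\Pi_n(\beta^d<c'N)\to0$.

Condition on a value of $\beta$ with $\beta^d\ge c'N$, and on $W(x_1),\dots,W(x_N)$. Now $\hat L$ is proportional to $e^X$. Under $\hat\Pi_n$, the process $W$ is therefore conditionally Gaussian, with the same conditional covariance as under the prior.

In the interior of the unit reference panel, choose two disjoint closed cubes $E$ and $E+z$ that avoid the Gauss points. Let $E_J$ be the union of the copies of $E$ in all panels, so that $|E_J|=|E|$. For $s\in E_J$, put $s'=s+z/J$. After multiplication by $\beta$, the points $s,s',x_1,\dots,x_N$ are separated by a fixed positive distance.

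The smallest eigenvalue of a Gaussian kernel matrix is bounded below in terms of the separation and the dimension alone (Wendland 2005, Theorem 12.3). Hence the conditional variance of $W(s)-W(s')$ is bounded below. With $\rho=\log(f_W/f_0)$, the conditional probability of $|\rho(s)-\rho(s')|\le2\eta$ is then at most $C\eta$. The set
$$\{s\in E_J:|\rho(s)|\le\eta,\ |\rho(s')|\le\eta\}$$
thus has conditional expected volume at most $C\eta|E|$.

If $\|f_W-f_0\|_1\le\varepsilon_n$, this set has volume at least $|E|/2$ for large $n$. By Markov's inequality, $\hat\Pi_n(\|f_W-f_0\|_1\le\varepsilon_n)\le2C\eta+o_P(1)$. Since $\eta>0$ is arbitrary, the proof is complete. ∎
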